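# Solving Well-Conditioned Affine Variational Inequalities on Products of Small Polyhedra Exactly in Nearly Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harker and Pang asked how to reduce the work spent on the affine variational inequalities in Josephy's quasi-Newton methods. We show that, for a positive definite matrix of bounded condition number and box constraints, such a problem costs essentially no more than a dense linear system. Counting operations in exact real arithmetic, a deterministic method finds the exact solution in $(2/3)n^3+O(n^2\log^3 n)$ operations. A randomized method finds it in $O(n^\omega\log^7 n)$ expected operations, where $n^\omega$ is the cost of matrix multiplication. The matrix need not be symmetric, and the bounds do not depend on the right-hand sides or on degeneracy. Both methods extend to products of polyhedra without a linear independence condition. They then call for projections on individual factors, and their remaining cost is polynomial in the size of the factors and polylogarithmic in a condition number of the constraints. The dependence on the condition number of the matrix is polynomial. As an application, we obtain a superlinearly convergent quasi-Newton method for strongly monotone problems whose radius of convergence does not depend on the feasible set. For boxes and bounded condition number, its expected work per function value is $o(n^2)$.

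**Key Words.** Normal maps, linear complementarity problems, Gaussian elimination, fast matrix multiplication, quasi-Newton methods.

## 1. Introduction

Given a nonempty polyhedron $C\subseteq\Re^n$ and a function $F:\Re^n\to\Re^n$, consider the variational inequality

$$y\in C,\qquad (y'-y)^TF(y)\ge 0,\qquad \forall y'\in C. \tag{1}$$

With $\Pi_C$ denoting the Euclidean projector, the solutions of (1) are the points $\Pi_C(x)$ for which $x$ is a zero of the normal map (Ref. 1)

$$H(x)=F(\Pi_C(x))+x-\Pi_C(x). \tag{2}$$

The Newton and quasi-Newton methods of Josephy (Refs. 2 and 3) solve at each step a problem (1) with an affine function $F(y)=My+q$. For equations, the corresponding step is one linear system. Harker and Pang (Ref. 4) asked how the work in these subproblems can be reduced.

Han and Sun (Ref. 5), whose paper is our starting point, replaced the subproblem by a single linear system, obtained from one piece of $\Pi_C$. Their quasi-Newton step costs $O(n^2)$ operations, plus $O(n^2)$ for every index that enters or leaves the working set. Their analysis requires the iterates to meet only those pieces of $\Pi_C$ that are active at the solution, and this neighborhood can be arbitrarily small for a nearly degenerate problem. Outside it, their Newton method may need $n$ linear systems for a well-conditioned affine problem; see Example 2.1. So the question remains whether the affine problem itself is more expensive than a linear system.

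Several kinds of bounds are known. For special matrices, $n$ pivots suffice, at a cost of $O(n^3)$. This holds for Z-matrices (Ref. 6), for matrices with a known $n$-step vector (Ref. 7), and for the classes handled by the signed Gaussian elimination of Radons (Ref. 8), which is the closest precursor of our deterministic method. Interior-point methods can run in about matrix multiplication time (Refs. 9 and 10), but they return approximate solutions, at a cost that grows with the number of digits. Exact bounds independent of the right-hand sides come from the variable-fixing technique of Tardos (Ref. 11). See Refs. 12 and 13 for quadratic programs, Ref. 14 for linear programs, and Ref. 15 for a related argument with a fixed contraction factor. This technique may fix only one variable per round, because the components of the solution may lie on $n$ different scales. Even one dense matrix-vector product per round then gives a cubic total. To our knowledge, no subcubic exact bound was known for linear complementarity problems with general positive definite matrices of bounded condition number.

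In this paper, we assume that

$$v^TMv\ge\mu\|v\|^2\quad\forall v,\qquad \|M\|\le\Lambda,\qquad \kappa:=\Lambda/\mu,$$

where $\mu>0$ and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Multiplying $F$ by $\beta=\mu/\Lambda^2$ does not change (1), and $H(x)=0$ becomes

$$x=R\,\Pi_C(x)+b,\qquad \|R\|\le 1-\gamma,\qquad 0<\gamma\le 1/2, \tag{3}$$

with $R=I-\beta M$, $b=-\beta q$, and $\gamma=1/(2\kappa^2)$. For symmetric $M$, one may take $\beta=1/\Lambda$ and $\gamma=1/(2\kappa)$. We write

$$C=\prod\nolimits_i C_i, \tag{4}$$

where each block $C_i$ has at most $d$ variables and at most $d$ constraints, of the form $a_j^Ty_i\le\alpha_j$ or $a_j^Ty_i=\alpha_j$, with $\|a_j\|=1$. Let $m$ be the total number of constraints and $\nu=m+n$. Every polyhedron has this form with $d\le\nu$. Let $\chi\ge1$ be such that every matrix whose rows are linearly independent normals $a_j$ of one block has least singular value at least $1/\chi$. A box, bounded or not, has $d\le2$ and $\chi=1$. The numbers $\gamma$ and $\chi$ are part of the input, and we put

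$$\ell=\log_2(2\nu\chi/\gamma).$$

An operation is an exact arithmetic operation, square root, or comparison of real numbers, or the drawing of a random bit. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied, and hence inverted (Ref. 16), in $O(n^\omega)$ operations; $\omega=2.38$ is admissible (Ref. 17). A *block projection* computes the projection, with a multiplier vector, on a set obtained from one $C_i$ by deleting some inequalities and turning others into equalities. For bounded $d$, it takes $O(1)$ operations by enumeration of active sets.

The main results are as follows:

(i) a randomized method solves (3) exactly with an expected number of $O((\gamma^{-4}\nu^\omega+\gamma^{-5}\nu^2)d\ell^7)$ operations and $O(\gamma^{-3}\nu\ell^3)$ block projections;

(ii) in particular, linear complementarity problems and box-constrained convex quadratic programs with bounded $\kappa$ are solved exactly in $O(n^\omega\log^7n)$ expected operations;

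(iii) for a box, a deterministic method needs $(2/3)n^3+O(\gamma^{-3}n^2\ell^3)$ operations, the first term being that of one Gaussian elimination;

(iv) neither linear independence nor strict complementarity is assumed, and no bound depends on $b$ or on the $\alpha_j$;

(v) if $F'$ is Lipschitz continuous and positive definite at the solution, a quasi-Newton method converges superlinearly with a radius and a rate independent of $C$; for boxes, bounded $\kappa$, and $\omega<3$, it has R-order $1+\Omega(\log n/n)$ and expected work $o(n^2)$, both per function value.

These results have limits. The dependence on $\kappa$ is polynomial, so they do not supersede the methods above for ill-conditioned problems. The bound in (i) is not subcubic for a polyhedron without product structure. Positive definiteness is stronger than the nonsingularity assumed in Ref. 5. We make no claim about bit complexity or rounding errors.

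The proof has two ideas. First, a round that can fix only a few variables has a nearly sparse solution, so it needs only a few columns of the matrix. We find these columns by iterative hard thresholding (Ref. 18) with an enlarged support (Ref. 19), and we guess the sparsity by the restart sequence of Ref. 20. Second, such a round also needs only a few random combinations of the rows. Random sketches are used to choose pivots in QR-factorization (Ref. 21). Here, we show that variables of the nonsmooth equation can be eliminated inside a sketch with no loss in the contraction factor, so sketches and eliminations can be nested to logarithmic depth.

Section 2 shows how constraints are identified. The deterministic and randomized methods are given in Sections 3 and 4, and Section 5 treats the nonlinear problem.

## 2. Basic Preliminaries

Equation (3) is a fixed-point equation for a contraction. Let $x^*$ be its solution and $y^*=\Pi_C(x^*)$. The following example shows the effect of separated scales.

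**Example 2.1.** Let $C=\Re^n_+$, $(Rx)_1=0$, and $(Rx)_{i+1}=x_i/2$. For $t>0$, let $x_i^*=t4^{-i}$ and $b=x^*-Rx^*$. The Newton step of Ref. 5 at $x$ solves $x^+=RPx^++b$, where $P$ is diagonal, with $P_{ii}=1$ if $x_i>0$ and $P_{ii}=0$ if $x_i<0$. Suppose that $x_1,\dots,x_{j-1}>0>x_j$, with $j<n$. Then $x_i^+=x_i^*$ for $i\le j$, and $x^+_{j+1}=x^*_{j+1}-x_j^*/2<0$. So at least $n$ steps are needed from the point $-x^*$, however small $t$ is.

A *reduction* of $C$ is a product $D=\prod_iD_i$ obtained by deleting some inequalities and tightening others to equalities. It is *valid* if $\Pi_D(x^*)=y^*$. For a reduction $D$, let $E$ be the span of the normals of its equalities, let $L$ be the orthogonal complement of the span of all its normals, and let $N=(E\oplus L)^\perp$. These subspaces are products of subspaces $E_i,L_i,N_i$ of the blocks. We write $P_E,P_L,P_N$ for the orthogonal projectors.

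The set $P_ED$ is a single point $p$, and $D=L+p+P_ND$. Hence,

$$\Pi_D(x)=P_Lx+p+\pi(P_Nx), \tag{5}$$

where $\pi:N\to N$ is the projector on $P_ND$. It acts blockwise, by nonexpansive maps $\pi_i$. When $D$ is reduced further, $E$ and $L$ can only grow, and $N$ can only shrink.

In each block, choose a basis among the normals of $D_i$ that includes a basis of $E_i$ formed by normals of equalities. Let $\hat c_i\in L_i^\perp$ be the point at which the basic constraints hold with equality; it need not be feasible. Define

$$c=P_N\hat c,\qquad z=P_Nx^*,\qquad g_i=\|z_i-c_i\|.$$

We call $c$ the *base point* and $g_i$ the *gap* of block $i$. A block without inequalities has $N_i=\{0\}$ and gap zero. If $D$ is valid and all gaps vanish, then by (5) the point $x^*$ solves the nonsingular linear system

$$(I-RP_L)x=R(p+\pi(c))+b. \tag{6}$$

Our aim is therefore to make all gaps zero. The next lemma is a proximity result of the kind used in Refs. 11 and 12. Put $K=4d\chi$.

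**Lemma 2.1.** Let $D$ be valid, and let $x_i\in N_i$ satisfy $\|x_i-z_i\|\le\epsilon$. Compute $y_i=\Pi_{D_i}(x_i)$ and a multiplier vector $\lambda$. Delete the inequalities whose slack at $y_i$ exceeds $\epsilon$, and tighten those with $\lambda_j>\chi\epsilon$. Then, the new reduction is valid, and the new gap of block $i$ is at most $K\epsilon$ for every choice of its basis.

**Proof.** We work in block $i$ and omit this index. Let $\bar y=\Pi_D(z)$. By (5), $\bar y-y^*\in L$, so $\bar y$ and $y^*$ have the same slacks. Since $\Pi_D$ and $I-\Pi_D$ are nonexpansive,

$$\|y-\bar y\|\le\epsilon,\qquad\|(x-y)-(z-\bar y)\|\le\epsilon. \tag{7}$$

Thus, the deleted inequalities are inactive at $y^*$.

Suppose that inequality $j$ has $\lambda_j>0$ and is inactive at $\bar y$. Consider the vectors $v\perp E$ such that

$$a_j^Tv=-1,\qquad a_k^Tv\le0\ \ (k\text{ active at }y),\qquad a_k^Tv\ge0\ \ (k\text{ active at }\bar y).$$

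A positive multiple of $\bar y-y$ is such a vector. The one of least norm lies in the span of the normals of the conditions that it satisfies with equality. Its products with these normals are $0$, except for $a_j^Tv=-1$. Choosing a basis among them gives $\|v\|\le\chi$. The optimality conditions of the two projections give

$$v^T(x-y)\le-\lambda_j,\qquad v^T(z-\bar y)\ge0.$$

By (7), $\lambda_j\le\chi\epsilon$. So the tightened inequalities are active at $y^*$, and the new reduction is valid.

Let primes refer to the new reduction. Its equalities hold at $\bar y$, and its inequalities have slack at most $2\epsilon$ there. Therefore,

$$\|P_{N'}(\bar y-\hat c')\|\le2\sqrt d\,\chi\epsilon.$$

The inequalities that were not tightened have multipliers at most $\chi\epsilon$, so $\|P_{N'}(x-y)\|\le d\chi\epsilon$. With (7), we obtain

$$\|z'-c'\|\le\|P_{N'}(z-\bar y)\|+\|P_{N'}(\bar y-\hat c')\|\le(1+d\chi+2\sqrt d\,\chi)\epsilon\le K\epsilon.\qquad\square$$

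We call the operation in Lemma 2.1 an *update* of block $i$. It leaves the other blocks and their base points unchanged.

**Remark 2.1.** For each block, we store orthonormal bases of $E_i$ and $L_i$, the basic normals with their dual basis, and $c_i,p_i,\pi_i(c_i)$. Tightening an inequality takes at most one exchange step and one Gram–Schmidt step. Deleting a basic inequality takes one exchange step if some remaining normal has a nonzero product with its dual vector. Otherwise, that vector is normalized and appended to the basis of $L_i$, and the other dual vectors are made orthogonal to it. So each change costs $O(d^2)$ operations. Since each inequality is changed at most once, this bookkeeping takes $O(\nu d^2)$ operations and $O(\nu)$ block projections in total, including its initialization.

Let $T_sy$ be obtained from $y$ by keeping $s$ blocks of largest norm and setting the others to zero. If there are at most $s$ blocks, all are kept.

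**Lemma 2.2.** Let $v$ have at most $k<s$ nonzero blocks. Let the set $J$ contain these blocks and those kept in $T_sy$. Then,

$$\|T_sy-v\|\le\bigl(1+\sqrt{k/(s-k)}\,\bigr)\|(y-v)_J\|.$$

**Proof.** Let $J_0$ be the set of nonzero blocks of $v$ that are not kept. The triangle inequality gives $\|T_sy-v\|\le\|(y-v)_J\|+\|y_{J_0}\|$. If $J_0\ne\emptyset$, then $v$ vanishes on at least $s-k$ kept blocks. On each of them, $y$ has at least the norm that it has on any block of $J_0$. Hence, $\|y_{J_0}\|^2\le k\|(y-v)_J\|^2/(s-k)$. $\square$

## 3. Elimination Method

We describe elimination in a form that also applies to random combinations of the equations. A *system* with $t$ rows for a valid reduction $D$ consists of matrices $U,V,W\in\Re^{t\times n}$ and a vector $f\in\Re^t$. Its residual is

$$r(x)=(U-V)x-W\pi(x)-f,\qquad x\in N.$$

A pair $(v,w)\in N\times N$ is *$s$-admissible* if $\|w_i\|\le\|v_i\|$ for all blocks $i$ and there is $\theta\in\Re$ such that

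$$(v_i,w_i)=\theta\bigl(z_i-c_i,\ \pi_i(z_i)-\pi_i(c_i)\bigr)$$

for all but at most $s$ blocks. The system is *$(s,\delta)$-regular* if $r(z)=0$ and all $s$-admissible pairs satisfy

$$e^{-\delta}\|v\|\le\|Uv\|\le e^{\delta}\|v\|, \tag{8a}$$

$$\|Vv+Ww\|\le\rho\|Uv\|,\qquad\rho:=(1-\gamma)e^{2\delta}. \tag{8b}$$

We allow $s=\infty$. Throughout, $0\le\delta\le\gamma/32$, so that

$$e^{2\delta}\le1+\gamma/8,\qquad\rho\le1-7\gamma/8. \tag{9}$$

Let $D'$ be a valid reduction obtained from $D$ by updates. Let the columns of $X$ be the vectors that were appended to the orthonormal bases of $L$ and $E$. They span the orthogonal complement of $N'$ in $N$, and they are supported in the updated blocks. Define

$$Y=UX,\qquad Z=(U-V-WP_{L'})X,$$

$$P=I-Y(Y^TY)^{-1}Y^T,\qquad Q=I-Z(Y^TZ)^{-1}Y^T,$$

with $P=Q=I$ if $X$ has no columns. The *eliminated system* is

$$U'=PU,\quad V'=U'-Q(U-V),\quad W'=QW,\quad f'=Q\bigl(f+W(p'-p)\bigr). \tag{10}$$

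**Lemma 3.1.** Suppose that the system for $D$ is $(s,\delta)$-regular and that at most $u\le s$ blocks were updated. Then, (10) is well defined and is an $(s-u,\delta)$-regular system for $D'$.

**Proof.** For every $\xi$, the pair $(X\xi,P_{L'}X\xi)$ is $s$-admissible with $\theta=0$. By (8),

$$\xi^TY^TZ\xi\ge(1-\rho)\|Y\xi\|^2>0,\qquad\xi\ne0. \tag{11}$$

So both inverses exist. Note that $QZ=0$ and $Y^TQ=0$.

Write $z=z'+X\xi^*$. Since both reductions are valid, (5) gives

$$\pi(z)=P_Ny^*=\pi'(z')+P_{L'}X\xi^*+(p'-p).$$

Therefore, $r'(z')=Q(r(z)-Z\xi^*)=0$.

Now, let $(v,w)$ be $(s-u)$-admissible for $D'$. For every $\xi$, the pair

$$\tilde v=v+X\xi,\qquad\tilde w=w+P_{L'}X\xi$$

is $s$-admissible for $D$. Indeed, the sums are orthogonal in each block, and we may count the updated blocks as exceptional. Since

$$\|U'v\|=\min_\xi\|U(v+X\xi)\|,\qquad\|v\|=\min_\xi\|v+X\xi\|,$$

(8a) holds for $U'$.

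To verify (8b), choose $\xi=-(Y^TZ)^{-1}Y^T[(U-V)v-Ww]$, and put $\phi=V\tilde v+W\tilde w$. Then,

$$U\tilde v-\phi=Q[(U-V)v-Ww]=U'v-(V'v+W'w).$$

This vector is annihilated by $Y^T$, so it is fixed by $P$. Since $PU\tilde v=U'v$, it follows that

$$(I-P)\phi=(I-P)U\tilde v,\qquad P\phi=V'v+W'w.$$

Consequently,

$$\begin{aligned}\|V'v+W'w\|^2&=\|\phi\|^2-\|(I-P)U\tilde v\|^2\\&\le\rho^2\|U\tilde v\|^2-\|(I-P)U\tilde v\|^2\\&\le\rho^2\|PU\tilde v\|^2=\rho^2\|U'v\|^2.\qquad\square\end{aligned}$$

**Remark 3.1.** The same proof applies if we start formally from $L=E=\{0\}$, $N=\Re^n$, $p=0$, $\pi=\Pi_C$, and $(U,V,W,f)=(I,0,R,b)$, and pass to $D'=C$. This gives an $(\infty,0)$-regular system for $C$, which we call the *initial system*.

The next procedure finds the blocks with the largest gaps, provided that there are few of them. Put

$$\zeta=1+\lceil16/\gamma^2\rceil,\qquad B=500Kn/\gamma^2.$$

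**Procedure Detect($k$).**

Step 0. Set $x=c$ and $s=\zeta k$.

Step 1. Repeat $\lceil(4/\gamma)\ln B\rceil$ times:

$$x\leftarrow c+T_s\bigl(x-c-P_NU^Tr(x)\bigr).$$

Step 2. Set $\epsilon=(2/\gamma)\|r(x)\|$. Among the blocks kept in $T_k(x-c)$, update those with $\|x_i-c_i\|>(K+1)\epsilon$, using $x_i$ and $\epsilon$.

**Lemma 3.2.** Let $D$ be valid, and let its system be $(3\zeta k,\delta)$-regular.

(i) Detect($k$) updates at most $k$ blocks and leaves the reduction valid. Each updated block loses at least one inequality, and its gap decreases.

(ii) Let $\bar g>0$. If all gaps are at most $\bar g$ and at most $k$ of them exceed $\bar g/B$, then all gaps are at most $\bar g/2$ afterward.

**Proof.**

(i) If $x-c$ has at most $3s$ nonzero blocks, then $(x-z,\pi(x)-\pi(z))$ is $3s$-admissible with $\theta=-1$. From $r(z)=0$, (8), and (9),

$$(\gamma/2)\|x-z\|\le\|r(x)\|\le3\|x-z\|. \tag{12}$$

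In Step 2, we thus have

$$\|x-z\|\le\epsilon\le(6/\gamma)\|x-z\|. \tag{13}$$

So Lemma 2.1 applies. The gap of an updated block exceeds $K\epsilon$ before the update and is at most $K\epsilon$ after it. Some inequality must have been deleted or tightened, since otherwise Lemma 2.1 would bound the old gap as well.

(ii) Let $\bar x=c+T_k(z-c)$ and $\sigma=\|\bar x-z\|$. There are at most $n$ blocks, so

$$\|\bar x-c\|\le\sqrt n\,\bar g,\qquad\sigma\le\sqrt n\,\bar g/B.$$

Consider one iteration $x\mapsto x^+$ of Step 1, and put $y=x-P_NU^Tr(x)$. Let $J$ consist of the nonzero blocks of $x-c$ and of $\bar x-c$, and of the blocks kept by $T_s$. Then, $|J|\le3s$. By (8a), the restriction $U_J$ of $U$ to $\prod_{i\in J}N_i$ has its singular values in $[e^{-\delta},e^\delta]$. The pair $(v,w)=(x-\bar x,\pi(x)-\pi(\bar x))$ is supported in $J$, and

$$(y-\bar x)_J=(I-U_J^TU_J)v_J+U_J^T(Vv+Ww)-U_J^Tr(\bar x).$$

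By (8), (9), and (12),

$$\|(y-\bar x)_J\|\le(e^{2\delta}-1+e^{2\delta}\rho)\|v\|+3e^\delta\sigma\le(1-\gamma/2)\|v\|+3e^\delta\sigma.$$

Apply Lemma 2.2 to $y-c$ and $\bar x-c$. Since $\sqrt{k/(s-k)}\le\gamma/4$, we get

$$\|x^+-\bar x\|\le(1-\gamma/4)\|x-\bar x\|+4\sigma.$$

At the end of Step 1, therefore,

$$\|x-z\|\le\sqrt n\,\bar g/B+(16/\gamma+1)\sigma\le\frac{17\sqrt n\,\bar g}{\gamma B}\le\frac{\gamma\bar g}{26K}.$$

With (13), this yields

$$(K+1)\epsilon+\|x-z\|\le(13K/\gamma)\|x-z\|\le\bar g/2.$$

A block with gap greater than $\bar g/2$ thus has $\|x_i-c_i\|>\max\{(K+1)\epsilon,\bar g/4\}$. A block with gap at most $\bar g/B$ has $\|x_i-c_i\|<\bar g/4$, and all but at most $k$ blocks are of this kind. Hence, every block with gap greater than $\bar g/2$ is updated, and its new gap is at most $K\epsilon\le\bar g/2$. $\square$

The proper value of $k$ is unknown and changes during the computation, but a fixed schedule suffices. Let $h$ be the least integer with

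$$2^h\ge2\nu\lceil\log_2B\rceil.$$

The *schedule* has rounds $u=1,\dots,2^h$. Round $u$ calls Detect($k$) for each power of two $k$ dividing $u$, in increasing order. Note that $h=O(\ell)$ and $2^h=O(\nu\ell)$. The sum of $k$ over all calls is

$$(h+1)2^h=O(\nu\ell^2). \tag{14}$$

**Lemma 3.3.** Start from $D=C$, and suppose that every call Detect($k$) in the schedule uses a $(3\zeta k,\delta)$-regular system for the current reduction, with some $\delta\le\gamma/32$. Then, the final reduction is valid and all its gaps are zero.

**Proof.** By Lemma 3.2(i), the reductions are valid and no gap increases. Moreover, the number of distinct nonzero values taken by the gap of a block is at most its initial number of inequalities.

Put $u_0=0$. Given $u_j\le2^h$, let $\bar g_j$ be the largest gap after $u_j$ rounds. If $\bar g_j=0$, we are done. Otherwise, let $w_j\ge1$ be the number of gaps that exceed $\bar g_j/B$ at that time. Let $k_j$ be the least power of two with $k_j\ge w_j$, and let $u_{j+1}$ be the first multiple of $k_j$ greater than $u_j$. Then,

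$$u_{j+1}-u_j\le2w_j.$$

If $u_{j+1}\le2^h$, round $u_{j+1}$ calls Detect($k_j$). The hypothesis of Lemma 3.2(ii) still holds at that call with $\bar g=\bar g_j$, so $\bar g_{j+1}\le\bar g_j/2$.

A value $g>0$ of the gap of a block contributes to $w_j$ only if $g\le\bar g_j<Bg$. Because of the halving, this happens for at most $\lceil\log_2B\rceil$ indices $j$. Hence,

$$u_{j+1}\le2(w_0+\dots+w_j)\le2m\lceil\log_2B\rceil\le2^h.$$

So the construction never leaves the schedule. As the $u_j$ increase strictly, it ends with $\bar g_j=0$. $\square$

The deterministic method starts from the initial system, follows the schedule, and applies (10) after each call.

**Theorem 3.1.** Let $C$ be of the form (4). The deterministic method solves (3) exactly with $O(n^3+\gamma^{-3}d\nu^2\ell^3)$ operations and $O(\gamma^{-3}\nu\ell^3)$ block projections. If $C$ is a box, the total number of operations, including projections, is at most

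$$(2/3)n^3+O(\gamma^{-3}n^2\ell^3).$$

**Proof.** All systems are $(\infty,0)$-regular by Lemma 3.1. So Lemma 3.3 applies, and $x^*$ is obtained from (6).

By induction, $U$ is the identity on $N$, $V$ vanishes on $N$, $WN\subseteq N$, and $f\in N$. Indeed, these properties give $Y=X$, so that $P$ and $Q$ fix $N'$ and map $N$ into $N'$. Thus, $U$ and $V$ need not be stored, and $P_NU^Tr(x)=r(x)$.

Formula (10) is now Gaussian elimination of the directions in $X$. These can be taken one at a time, and the pivots are nonzero by (11). Each direction needs a rank-one correction of $W$, and there are at most $n$ directions in all. This costs $O(n^3)$ operations.

We also store $r(c)$. We have

$$r'(c')=Q\bigl[c'-W(\pi'(c')+p'-p)-f\bigr].$$

The bracket is obtained from $r(c)$ in $O(nd)$ operations per updated block, and applying $Q$ takes $O(n)$ operations per direction. In Detect($k$), we use

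$$r(x)=r(c)+(x-c)-W(\pi(x)-\pi(c)).$$

One iteration then takes $O(nd\zeta k)$ operations, with linear-time selection for $T_s$, and at most $\zeta k$ block projections. Each call has $O(\ell/\gamma)$ iterations. The first assertion follows from (14) and Remark 2.1.

For a box, the directions are coordinate vectors, and the eliminated rows and columns are removed from $W$. A pivot costs $2j^2+O(j)$ operations when $j$ coordinates remain, so all pivots cost at most $(2/3)n^3+O(n^2)$. Instead of solving (6), we recover $x^*$ from $z=c$ and the stored pivot rows by back substitution, in $O(n^2)$ operations. $\square$

## 4. Randomized Elimination Method

In Theorem 3.1, the next pivot may become known only after the preceding one has been carried out. This prevents a direct use of fast matrix multiplication. We now find the pivots in systems with fewer rows and apply them to the larger systems in groups.

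A *sketching matrix* with $t$ rows has independent entries equal to $\pm1/\sqrt t$ with equal probability. We use the following standard fact; it follows from the concentration inequality of Ref. 22 and the covering argument of Lemma 5.1 of Ref. 23. There is an absolute constant $c_0$ such that, for $0<\eta,\varepsilon\le1/2$ and any fixed subspace of dimension at most $k$, the condition

$$t\ge c_0\eta^{-2}\bigl(k\ln(1/\eta)+\ln(1/\varepsilon)\bigr)$$

implies that, with probability at least $1-\varepsilon$, a sketching matrix $S$ with $t$ rows satisfies

$$e^{-\eta}\|y\|\le\|Sy\|\le e^\eta\|y\| \tag{15}$$

for all $y$ in the subspace.

**Lemma 4.1.** Let $(U,V,W,f)$ be $(s,\delta)$-regular, with $s$ finite and $\delta+\eta\le\gamma/32$. Let $S$ be a sketching matrix, drawn independently of this system and its reduction, with

$$t\ge c_0\eta^{-2}\bigl((3ds+2)\ln(1/\eta)+s\ln(n+1)+\ln(1/\varepsilon)\bigr) \tag{16}$$

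rows. Then, $(SU,SV,SW,Sf)$ is $(s,\delta+\eta)$-regular with probability at least $1-\varepsilon$.

**Proof.** The new residual is $Sr$, which vanishes at $z$. For a set $J$ of at most $s$ blocks, consider the span of the images of $\prod_{i\in J}N_i$ under $U,V,W$ and of the two vectors

$$U(z-c),\qquad V(z-c)+W(\pi(z)-\pi(c)).$$

Its dimension is at most $3ds+2$. It contains $Uv$ and $Vv+Ww$ for every admissible pair whose exceptional blocks lie in $J$. There are at most $(n+1)^s$ sets $J$. By the union bound, (15) holds on all these subspaces with probability at least $1-\varepsilon$. This gives (8) with $\delta+\eta$ in place of $\delta$. $\square$

The unknown point $z$ enters only this analysis, not the computation. Put

$$\eta=\gamma/(32h),\qquad\varepsilon=2^{-h-2},\qquad s_j=(3\zeta+h)2^j.$$

Choose an integer $\Delta=O(\gamma^{-4}d\ell^4)$ such that $t=\Delta2^j$ satisfies (16) with $s=s_j$, for all $j\ge0$. In particular, $\Delta\ge dh$.

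In the following recursion, all calls share the reduction and its base point. Each call has its own system.

**Procedure Solve($j$), applied to a system.**

Step 1. If $j>0$, do the following twice:

(a) If $\Delta2^{j-1}<n$, form a new system by multiplying the present one by a fresh sketching matrix with $\Delta2^{j-1}$ rows. Otherwise, let the new system be a copy of the present one.

(b) Apply Solve($j-1$) to the new system.

(c) Bring the present system up to date by one application of (10), for all the updates made in (b).

Step 2. Apply Detect($2^j$) to the present system.

A *trial* starts from $D=C$, applies Solve($h$) to the initial system, and solves (6). It accepts the result if this satisfies (3). A trial is abandoned if a step is undefined or if it exceeds the operation and projection counts derived below. The randomized method repeats independent trials until one accepts.

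**Theorem 4.1.** Let $C$ be of the form (4). The randomized method returns the exact solution of (3). The expected number of operations is

$$O\bigl((\gamma^{-4}\nu^\omega+\gamma^{-5}\nu^2)\,d\,\ell^7\bigr), \tag{17}$$

and the expected number of block projections is $O(\gamma^{-3}\nu\ell^3)$.

**Proof.** An accepted point solves (3). We first show that a trial accepts with probability at least $1/2$.

The calls of Detect made by Solve($h$) are exactly those of the schedule. By induction, Solve($j$) makes at most $(j+1)2^j$ updates. Put $\delta_j=(h-j)\eta\le\gamma/32$. We claim that, as long as no sketch has violated the conclusion of Lemma 4.1, the reduction is valid and each call Solve($j$) receives an $(s_j,\delta_j)$-regular system.

We follow the order of execution. The claim holds at the start by Remark 3.1. Within Solve($j$), at most $j2^{j-1}$ updates precede either execution of Step 1(a). Since

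$$s_j-j2^{j-1}\ge s_{j-1},$$

Lemma 3.1 shows that the present system is then $(s_{j-1},\delta_j)$-regular. By Lemma 4.1, the system passed on is $(s_{j-1},\delta_{j-1})$-regular, except with conditional probability at most $\varepsilon$. At most $j2^j$ updates precede Step 2, and

$$s_j-j2^j\ge3\zeta2^j.$$

So Lemma 3.2 applies in Step 2 and preserves validity. This proves the claim.

Fewer than $2^{h+1}$ sketches are drawn. With probability at least $1/2$, none of them fails. In that case, Lemma 3.3 applies and (6) gives $x^*$.

Next, we count the work in such a trial. The system of Solve($j$) has $t=\min\{n,\Delta2^j\}$ rows. In Step 1(c), the matrix $X$ has at most $\min\{n,dj2^{j-1}\}\le t$ columns. By splitting the matrices into $t\times t$ pieces, Steps 1(a) and 1(c) take $O(nt^{\omega-1})$ operations. Applying $P_N$ takes $O(n\min\{n,d\})=O(nt)$ operations, so one iteration of Detect takes $O(nt)$. Apart from recursive calls and bookkeeping, Solve($j$) therefore costs

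$$O(nt^{\omega-1}+\gamma^{-1}\ell nt)=O\bigl(\Delta2^j(n^{\omega-1}+\gamma^{-1}\ell n)\bigr).$$

There are $2^{h-j}$ calls with index $j$. Summation over $j$ and (14) give

$$O\bigl(\Delta\nu\ell^2(n^{\omega-1}+\gamma^{-1}\ell n)\bigr),$$

which is within (17). So are the initial elimination, the solution of (6), the final test, and the bookkeeping of Remark 2.1. The block projections are counted as in Theorem 3.1, since $\pi_i(x_i)$ is computed only when $x_i\ne c_i$. The expected number of trials is at most two. $\square$

**Corollary 4.1.** Let $F(y)=My+q$, with $M$ positive definite. Suppose that $\kappa$ and $d$ are bounded and that $\chi$ is bounded by a polynomial in $n$. Then, (1) can be solved exactly in $O(n^\omega\log^7n)$ expected operations, projections included. In particular, this holds for linear complementarity problems and box-constrained convex quadratic programs with bounded $\kappa$.

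The choice $C=\Re^n$ gives a linear system. So the exponent in Corollary 4.1 cannot be lowered without also lowering it for the exact solution of well-conditioned positive definite linear systems. For boxes, the bound on $\kappa$ can be replaced by diagonal dominance.

**Corollary 4.2.** Let $C$ be a box and $F(y)=My+q$. Suppose that, for some fixed $\gamma\in(0,1/2]$,

$$M_{ii}>0,\qquad\sum\nolimits_{j\ne i}|M_{ij}|\le(1-2\gamma)M_{ii},\qquad i=1,\dots,n.$$

Then, (1) can be solved exactly in $O(n^\omega\log^7n)$ expected operations.

**Proof.** Dividing $F_i$ by $M_{ii}$ does not change (1). We obtain an equation $x=R\Pi_C(x)+b$ in which the matrix $A=(|R_{ij}|)$ has row sums at most $1-2\gamma$. Compute

$$v=\bigl(I-A^T/(1-\gamma)\bigr)^{-1}(1,\dots,1)^T.$$

Then, $v>0$ and $A^Tv\le(1-\gamma)v$. By the Cauchy–Schwarz inequality,

$$\sum_iv_i(Rx)_i^2\le(1-2\gamma)\sum_j(A^Tv)_jx_j^2\le(1-\gamma)^2\sum_jv_jx_j^2.$$

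In the variables $\sqrt{v_i}\,x_i$, the equation has the form (3) with a rescaled box. Apply Theorem 4.1. $\square$

## 5. Quasi-Newton Method

Since the two methods are exact, they can be used inside Josephy's iterations, whenever the matrices are uniformly bounded and uniformly positive definite, without changing the iterates. To obtain a low cost per function value, we combine Josephy's subproblem with a cyclic secant update of the type used by Polak (Ref. 24). Partition $\{1,\dots,n\}$ into $w$ groups $G_0,\dots,G_{w-1}$ of nearly equal size, where $1\le w\le n$. Let $I_j$ be the $j$th column of the identity matrix.

Step 0. Choose $y^0\in\Re^n$ and $M_0\in\Re^{n\times n}$.

Step 1. For $k=0,1,\dots$, let $y^{k+1}$ solve the variational inequality on $C$ for the function $y\mapsto F(y^k)+M_k(y-y^k)$. Stop if $y^{k+1}=y^k$. Otherwise, put $t_k=\|y^{k+1}-y^k\|/\sqrt n$. Obtain $M_{k+1}$ from $M_k$ by replacing column $j$ with

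$$\bigl[F(y^{k+1}+t_kI_j)-F(y^{k+1})\bigr]/t_k,\qquad j\in G_{k\bmod w}.$$

The convergence argument is the classical one for secant methods. We include it to show that its constants do not involve $C$.

**Theorem 5.1.** Let $y^*$ solve (1). Suppose that $v^TF'(y^*)v\ge\mu\|v\|^2$ for all $v$, with $\mu>0$, and that $F'$ is Lipschitz continuous with constant $\Gamma>0$ on the ball of radius $\mu/(20\Gamma)$ about $y^*$. Let

$$\|y^0-y^*\|\le\mu/(40\Gamma),\qquad\|M_0-F'(y^*)\|\le\mu/8.$$

Then, the method is well defined and $\|M_k-F'(y^*)\|\le\mu/4$ for all $k$. It either stops at $y^*$ or converges Q-superlinearly, with

$$\|y^k-y^*\|\le\frac{\mu}{6\Gamma}\,2^{-\tau^{k-w}}, \tag{18}$$

where $\tau>1$ solves $\tau^{w+1}=\tau^w+1$.

**Proof.** Put $e_k=\|y^k-y^*\|$ and $\delta_k=\|M_k-F'(y^*)\|$. Assume inductively that $e_{j+1}\le e_j/2$ for $j<k$. All points used so far lie within $2e_0$ of $y^*$. The submatrix computed at iteration $j$ differs from the corresponding columns of $F'(y^*)$, in norm, by at most

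$$\Gamma(e_{j+1}+\sqrt n\,t_j/2)\le2\Gamma e_j.$$

Summing over the groups gives

$$\delta_k\le\delta_0+4\Gamma e_0\le\mu/4,\qquad\text{and}\qquad\delta_k\le4\Gamma e_{k-w}\ \text{ if }k\ge w.$$

So the subproblem is strongly monotone and has a unique solution. Adding the variational inequalities for $y^{k+1}$ and $y^*$, we obtain

$$(3\mu/4)e_{k+1}\le\|F(y^k)-F(y^*)-M_k(y^k-y^*)\|\le(\delta_k+\Gamma e_k/2)e_k.$$

This gives $e_{k+1}\le e_k/2$ and completes the induction. In particular, the method can stop only at $y^*$. For $k\ge w$, the same inequality gives

$$e_{k+1}\le(6\Gamma/\mu)e_{k-w}e_k.$$

So the convergence is Q-superlinear. The bound (18) holds for $k\le w$, because $6\Gamma e_k/\mu\le1/2$, and it follows for larger $k$ by induction. $\square$

Any $w$ consecutive iterations use $n+w$ values of $F$. The costs below are averages over such a cycle.

**Theorem 5.2.** Suppose that the assumptions of Theorem 5.1 hold, $C$ is of the form (4), and $\|F'(y^*)\|\le\Lambda$. Suppose that $\mu$ and $\Lambda$ are known, $\Lambda/\mu$ is bounded, and $\chi$ is bounded by a polynomial in $n$.

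(i) If $m=O(n)$, with no restriction on $d$, the choice $w=1$ requires $O(n^2\log^3n)$ operations and $O(\log^3n)$ block projections per function value.

(ii) If $d$ is bounded and $0<\theta<3-\omega$ is fixed, the choice $w=\lceil n^\theta\rceil$ requires

$$O(n^{\omega-1+\theta}\log^7n)=o(n^2)$$

expected operations per function value, projections included. The R-order per function value is at least $1+\theta\ln n/(4n)$.

**Proof.** By Theorem 5.1, each $M_k$ has monotonicity constant at least $3\mu/4$ and norm at most $5\Lambda/4$. So every subproblem has the form (3) with $\gamma$ bounded away from zero. The costs follow from Theorem 3.1 in case (i), and from Corollary 4.1 in case (ii).

The function $t\mapsto t^w(t-1)$ increases for $t\ge1$ and equals $1$ at $\tau$. At $t=w^{1/(2w)}$, it is at most $(\ln w)/\sqrt w<1$. Hence, $\tau^w\ge\sqrt w$. By (18), the R-order per function value in case (ii) is at least

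$$\tau^{w/(n+w)}\ge w^{1/(4n)}\ge1+\theta\ln n/(4n).\qquad\square$$

For comparison, Broyden's method for smooth equations takes $O(n^2)$ operations per function value, and Gay's theorem (Ref. 25) guarantees for it the R-order $2^{1/(2n)}=1+O(1/n)$. For well-conditioned strongly monotone problems on boxes and on products of small polyhedra with polynomially bounded $\chi$, the question of Harker and Pang thus has the following answer. Josephy's subproblem can be solved exactly at the cost of a matrix inversion, up to logarithmic factors. Moreover, a quasi-Newton method built on it can keep within $O(n^2)$ expected operations per function value, however degenerate the solution is.
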